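# Complexity of Path-Dependent Optimal Stochastic Control and Sharp Exponents for Fully Nonlinear Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a bounded Lipschitz terminal functional are needed to compute, within $\varepsilon$, the value of a path-dependent stochastic control problem with bounded Lipschitz coefficients and a recursive cost. We show that $\exp(C\varepsilon^{-2})$ evaluations always suffice. If the system is non-degenerate, its Bellman equation is not semilinear, and the bound imposed on the terminal functionals is large enough, then every randomized algorithm needs $\exp(c\varepsilon^{-1})$ evaluations. Both exponents are attained by uniformly parabolic equations $-D_tv-F(D_{xx}v)=0$ with a non-affine Bellman Hamiltonian $F$. If $F$ fails to be differentiable somewhere, the logarithm of the randomized complexity has order $\varepsilon^{-2}$. If $F$ has a Lipschitz gradient, it has order $\varepsilon^{-1}$ up to a factor $\log^4(1/\varepsilon)$, although deterministic algorithms still need $\exp(c\varepsilon^{-2})$ evaluations.

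**Keywords:** path-dependent Bellman equation, controlled diffusion, information-based complexity, Monte Carlo method, specific relative entropy.

## 1 Introduction

The value functional of a controlled diffusion with memory solves a second-order Bellman equation on path space, written with the derivatives of Dupire [6]. Tang and Zhang [22] treated this problem for a recursive cost and a controlled diffusion coefficient. Other notions of viscosity solution, with uniqueness theorems, are developed in [3, 8, 24]. Convergent discretizations are given by Dolinsky [5], Tan [21], Ren and Tan [20], and Leão, Ohashi and de Souza [16], and a policy iteration by Possamaï and Tangpi [18]. These methods require conditional expectations that depend on the whole past. We ask what it must cost to obtain one value of the solution.

Two devices in [22] suggest an answer. The first is localization to compact balls of $\alpha$-Hölder paths, $\alpha<\frac12$. Such a ball has an $\varepsilon$-net of size $\exp(C\varepsilon^{-1/\alpha})$. The second is approximation by a cascade of $m$ state-dependent equations, parametrized by past increments. Accuracy $\varepsilon$ requires roughly $m=\varepsilon^{-2}$ parameters. Both devices point to a cost near $\exp(\varepsilon^{-2})$.

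For linear equations, randomization avoids this cost. Dereich, Müller-Gronbach and Ritter [4] show that deterministic integration of Lipschitz functionals of Brownian motion needs $\exp(c\varepsilon^{-2})$ evaluations, whereas Monte Carlo needs $O(\varepsilon^{-2})$. Randomization also removes the curse of dimensionality for classes of state-dependent semilinear equations; see Hutzenthaler, Jentzen and Kruse [13]. Lower bounds in control are known for general Markov decision processes [2, 15], and for one particular method applied to a high-dimensional Bellman equation [14]. For a fixed fully nonlinear path-dependent equation, we know of no earlier superpolynomial lower bound for randomized algorithms, and of no algorithm that improves on the exponent $2$.

We prove two general bounds for systems with bounded Lipschitz coefficients (Theorem 4.1). The cost is at most $\exp(C\varepsilon^{-2})$. For every non-degenerate system whose diffusion matrix depends on the control somewhere, it is at least $\exp(c\varepsilon^{-1})$, provided the bound on the terminal functionals is large enough.

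We then show that neither exponent can be improved (Theorem 4.2). For the uniformly parabolic Bellman equation $-D_tv-F(D_{xx}v)=0$, the logarithm of the number of evaluations has the following order. The first row is the known linear case.

| Hamiltonian $F$ | Deterministic | Randomized |
|---|---|---|
| affine | $\varepsilon^{-2}$ | at most $C\log(1/\varepsilon)$ |
| not affine, Lipschitz gradient | $\varepsilon^{-2}$ | $\varepsilon^{-1}$, up to a factor $\log^4(1/\varepsilon)$ |
| not everywhere differentiable | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

We count evaluations of the terminal functional. The lower bounds therefore also bound running time. For the upper bounds we make no claim about arithmetic cost.

The lower bounds come from a coding argument. In a time window of length $\delta$, the controller can write $m$ bits into the volatility. A Lipschitz functional can read them and pay $\sqrt{\delta/m}$ for one secret word. Writing normally costs an amount of order $\delta$, which leads to $m\approx\varepsilon^{-1}$. At a kink of $F$, writing is free, which leads to $m\approx\varepsilon^{-2}$.

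The main difficulty is the upper bound in the second row. Different volatilities give mutually singular laws, so there is no common measure to sample from. We subtract a small multiple of the specific relative entropy from the running cost, and add back the relative entropy of the increments on a grid of mesh $h$, scaled by $h$. Up to logarithms, this changes the value by only $\sqrt h$. In return, Newton's method converges from any subsolution within distance $ch$ of the solution, whatever the number of time steps. Consecutive cascades are thus about $h^{-1/2}$ Newton radii apart, and we pass between them by continuation. Each Newton step multiplies the cost by a power of $1/\varepsilon$, and the last mesh is about $\varepsilon^2$.

Several ingredients have earlier sources. Hiding a bump among many disjoint ones is classical [17]. Specific relative entropy is due to Gantert [11], and its time discretization is used for martingale transport by Benamou, Chazareix and Loeper [1]. Policy iteration was identified with Newton's method in [19], and its regularized forms are studied in [12]. Continuation in the terminal value appears in Tevzadze's work on quadratic BSDEs [23]. Recursive sampling is used in [15]. Our Gaussian coupling is in the spirit of the martingale embeddings of [10].

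Section 2 collects preliminaries. Section 3 formulates the control problem and its complexity, and Section 4 states the main results. The lower bounds are proved in Section 5 and the upper bounds in Section 6. The Appendix contains a covering estimate.

## 2 Preliminaries

### 2.1 Space of continuous paths

Fix $T>0$ and a dimension $n$. Let $\Lambda_t$ be the space of continuous paths $\gamma:[0,t]\to\mathbb R^n$ starting at zero, with the supremum norm $\|\cdot\|_0$. Put $\Lambda=\bigcup_{t\le T}\Lambda_t$, and let $\mathbf 0$ be the element of $\Lambda_0$. We write $\gamma(t)$ for a value of a path and $\gamma_t$ for its restriction to $[0,t]$. The metric on $\Lambda$ is
$$d_p(\gamma_t,\gamma'_{t'})=|t-t'|^{1/2}+\sup_{s}|\gamma(s\wedge t)-\gamma'(s\wedge t')|.$$
Set $h_j=T2^{-j}$, and let $\Pi_j$ denote piecewise linear interpolation on the grid of mesh $h_j$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on the accuracy, the control, or the particular terminal functional. An Itô process with bounded coefficients satisfies
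$$P\Big(\sup_{t\le s\le t+h}|X(s)-X(t)|>x\Big)\le Ce^{-cx^2/h}.\tag{2.1}$$

### 2.2 Relative entropy and soft operators

We write $\mathrm{KL}(\nu\|\Gamma)$ for relative entropy. A random variable in the first argument stands for its law. We use the following standard facts [7]. Relative entropy is jointly convex and lower semicontinuous, does not increase under measurable maps, and obeys the chain rule. For bounded $\psi$,
$$\log\int e^\psi d\Gamma=\sup_\nu\Big\{\int\psi\,d\nu-\mathrm{KL}(\nu\|\Gamma)\Big\}.\tag{2.2}$$

Let $\pi$ be a measurable map with finitely many values, each of positive $\Gamma$-probability. Then
$$\nu\mapsto \mathrm{KL}(\nu\|\Gamma)-\mathrm{KL}(\pi_\#\nu\|\pi_\#\Gamma)\quad\text{is convex.}\tag{2.3}$$
Indeed, this difference is the relative entropy of $\nu$ with respect to $\sum_x\nu(\pi=x)\Gamma(\cdot\mid\pi=x)$, a measure that is linear in $\nu$.

**Definition 2.1.** Let $\mathbb L$ be a finite set and $\lambda>0$. A map $\mathcal T:\mathbb R^{\mathbb L}\to\mathbb R$ is *$\lambda$-soft* if for every $\phi$ there is a probability vector $p=p(\phi)$ such that
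$$\langle p,\psi\rangle\le \mathcal T(\phi+\psi)-\mathcal T\phi\le\lambda\log\langle p,e^{\psi/\lambda}\rangle\qquad\text{for all }\psi.\tag{2.4}$$

Such a map is monotone, convex and $1$-Lipschitz in the maximum norm. It is continuously differentiable, with gradient $p(\phi)$.

**Lemma 2.2.** *Let $p_0$ be a positive probability vector. Let $\Psi$ be a convex function of probability vectors, bounded below and not identically $+\infty$. Then*
$$\mathcal T\phi=\sup_p\{\langle p,\phi\rangle-\Psi(p)-\lambda \mathrm{KL}(p\|p_0)\}$$
*is $\lambda$-soft.*

*Proof.* Replacing $\Psi$ by its lower semicontinuous envelope does not change $\mathcal T$. The expression in braces, denoted by $\mathcal J(p)$, then has a maximizer $p^*$. Using $p^*$ as a competitor for $\phi+\psi$ gives the first inequality in (2.4).

For $p^t=(1-t)p^*+tp$ we have
$$(1-t)\mathrm{KL}(p^*\|p_0)+t\,\mathrm{KL}(p\|p_0)-\mathrm{KL}(p^t\|p_0)=(1-t)\mathrm{KL}(p^*\|p^t)+t\,\mathrm{KL}(p\|p^t).$$
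Hence
$$\mathcal J(p^*)\ge \mathcal J(p^t)\ge(1-t)\mathcal J(p^*)+t\mathcal J(p)+\lambda t\,\mathrm{KL}(p\|p^t).$$
Rearranging, dividing by $t$ and letting $t\downarrow0$, we get $\mathcal J(p)\le\mathcal T\phi-\lambda \mathrm{KL}(p\|p^*)$. Add $\langle p,\psi\rangle$, take the supremum, and use (2.2). ∎

## 3 Formulation of the control problem and of its complexity

Let $W$ be a $d$-dimensional Brownian motion and $U$ a compact metric space. Consider
$$b:\Lambda\times U\to\mathbb R^n,\qquad \sigma:\Lambda\times U\to\mathbb R^{n\times d},\qquad f:\Lambda\times\mathbb R\times\mathbb R^d\times U\to\mathbb R.$$

**(H1)** *The functionals $b,\sigma,f$ are bounded by a constant $K$ and are $K$-Lipschitz in all their arguments.*

**(H2)** *Assumption (H1) holds and $\sigma\sigma^T\ge K^{-1}I_n$.*

Let $\mathcal U_t$ be the set of $U$-valued processes that are progressive for the augmented filtration of the increments of $W$ after $t$. For $\gamma\in\Lambda_t$ and $u\in\mathcal U_t$, the state $X=X^{\gamma,u}$ equals $\gamma$ on $[0,t]$, and afterwards
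$$dX(r)=b(X_r,u(r))\,dr+\sigma(X_r,u(r))\,dW(r).$$
Let $\eta$ be a bounded functional of $X_s$. Put $\mathbb G^{\gamma,u}_{t,s}[\eta]=Y(t)$, where
$$-dY(r)=f(X_r,Y(r),Z(r),u(r))\,dr-Z(r)\,dW(r),\qquad Y(s)=\eta.$$
For a bounded Lipschitz $g:\Lambda_T\to\mathbb R$, define
$$v^g(\gamma)=\sup_{u\in\mathcal U_t}\mathbb G^{\gamma,u}_{t,T}[g(X_T)],\qquad S(g)=v^g(\mathbf 0).$$

We need two facts from [22, Section 3]. First, $v^g$ is Lipschitz on each $\Lambda_t$, with a constant depending only on $K$, $T$, the dimensions and the Lipschitz constant of $g$. Second, the dynamic programming principle holds:
$$v^g(\gamma)=\sup_{u\in\mathcal U_t}\mathbb G^{\gamma,u}_{t,s}[v^g(X_s)],\qquad t\le s\le T.\tag{3.1}$$
The bound on $f$ and linearization of the BSDE [9] give
$$|\mathbb G_{t,s}^{\gamma,u}[\eta]-E\eta|\le K(s-t),\qquad \mathbb G_{t,s}^{\gamma,u}[\eta]-\mathbb G_{t,s}^{\gamma,u}[\eta']=E[\mathcal E(\eta-\eta')].\tag{3.2}$$
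Here $\mathcal E>0$ is a stochastic exponential with bounded coefficients. It satisfies $e^{-KT}\le E\mathcal E\le e^{KT}$ and $E\mathcal E^2+E\mathcal E^{-1}\le C$.

The system $(b,\sigma,f)$ is fixed and known. The input is $g$, taken from the class $\mathcal G_L$ of $L$-Lipschitz functionals bounded by $L$.

**Definition 3.1.** A *randomized algorithm of cost $N$* evaluates $g$ at no more than $N$ paths and returns a number. Each path, and the output, is a measurable function of a random seed and of the values already obtained. Let $N^{\rm ran}(\varepsilon)$ be the least cost of an algorithm whose output is within $\varepsilon$ of $S(g)$ with probability at least $2/3$, for every $g\in\mathcal G_L$. Define $N^{\rm det}(\varepsilon)$ in the same way for algorithms without a seed.

Clearly $N^{\rm ran}\le N^{\rm det}$.

## 4 Associated Bellman equation and main results

The Bellman equation of the problem is
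$$-D_tv-\sup_{u\in U}\Big\{\tfrac12\mathrm{Tr}(\sigma\sigma^TD_{xx}v)+\langle b,D_xv\rangle+f(\cdot,v,\sigma^TD_xv,u)\Big\}=0,\qquad v=g\ \text{ on }\Lambda_T.$$
By its solution we always mean $v^g$. The equation is semilinear exactly when $\sigma\sigma^T$ does not depend on $u$. All the estimates below hold for sufficiently small $\varepsilon$, with constants depending on the system and on $L$.

**Theorem 4.1.** *Let (H1) hold.*

*(i) For every $L>0$, we have $\log N^{\rm det}(\varepsilon)\le C\varepsilon^{-2}$.*

*(ii) Suppose that $u\mapsto\sigma\sigma^T(\bar\gamma,u)$ is not constant for some $\bar\gamma\in\Lambda$. Suppose also that (H2) holds or that $\bar\gamma=\mathbf 0$. Then there is $L_0$ such that, for every $L\ge L_0$,*
$$\log N^{\rm ran}(\varepsilon)\ge c\varepsilon^{-1}.$$

The sharp exponents are obtained under the following special case of (H2).

**(H3)** *We have $d=n$, and $U$ is a compact convex set of positive definite symmetric matrices with more than one element. Moreover $b=0$, $\sigma(a)=a^{1/2}$ and $f=-\Phi(a)$, where $\Phi:U\to\mathbb R$ is convex and Lipschitz.*

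The equation then reads
$$-D_tv-F(D_{xx}v)=0,\qquad F(M)=\max_{a\in U}\{\tfrac12\mathrm{Tr}(aM)-\Phi(a)\}.\tag{4.1}$$

**Theorem 4.2.** *Let (H3) hold and let $L>0$.*

*(i) We have $c\varepsilon^{-2}\le\log N^{\rm det}(\varepsilon)\le C\varepsilon^{-2}$ and $\log N^{\rm ran}(\varepsilon)\ge c\varepsilon^{-1}$.*

*(ii) If $F$ is not differentiable at some matrix, then*
$$c\varepsilon^{-2}\le\log N^{\rm ran}(\varepsilon)\le C\varepsilon^{-2}.$$

*(iii) If $F$ is differentiable and $DF$ is globally $\theta$-Hölder for some $\theta\in(0,1]$, then*
$$\log N^{\rm ran}(\varepsilon)\le C\varepsilon^{-2/(1+\theta)}\log^4(1/\varepsilon).$$
*In particular, if $DF$ is Lipschitz, then*
$$c\varepsilon^{-1}\le\log N^{\rm ran}(\varepsilon)\le C\varepsilon^{-1}\log^4(1/\varepsilon).$$

**Example 4.3.** Take $n=1$ and $U=[1,3]$. For $\Phi=0$, equation (4.1) is the $G$-heat equation of the uncertain volatility model, and the randomized exponent is $2$. For $\Phi(a)=(a-2)^2$, the randomized exponent is $1$.

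**Remark 4.4.** The upper bound in (iii) persists if an uncontrolled drift $b(\gamma_t)$ and an uncontrolled running reward $f_0(\gamma_t)$, both bounded and Lipschitz, are added. Indeed, the state is then $\Xi(\int a^{1/2}dW)$ for a known Lipschitz map $\Xi$. One applies (iii) to $g\circ\Xi+\int_0^Tf_0(\Xi(\cdot)_t)\,dt$.

## 5 Lower bounds

**Lemma 5.1.** *Let $g_0$ and $g_x$, $x\in\mathcal C$, belong to $\mathcal G_L$. Suppose that the sets $\{g_x\ne g_0\}$ are disjoint and that $S(g_x)>S(g_0)+2\varepsilon$ for each $x$. Then $N^{\rm ran}(\varepsilon)\ge|\mathcal C|/3$.*

*Proof.* Run an algorithm of cost $N$ on $g_0$. For some $x$, it evaluates a point of $\{g_x\ne g_0\}$ with probability at most $N/|\mathcal C|$. Outside this event, the same seed gives the same output on $g_0$ and on $g_x$. Both outputs are correct, and hence different, with probability at least $1/3$. ∎

Let $t<T$ and $\bar\gamma\in\Lambda_t$, and suppose that $\sigma\sigma^T(\bar\gamma,u_0)\ne\sigma\sigma^T(\bar\gamma,u_1)$. Divide $[t,t+\delta]$ into $m$ equal blocks. For $x\in\{0,1\}^m$, let $u^x$ be the control equal to $u_{x_i}$ on block $i$.

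**Lemma 5.2.** *Under (H1) there are $c_1,r_0,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $m\ge1$, and put $H=c_1\sqrt{\delta/m}\le1$. There are a set $\mathcal C\subset\{0,1\}^m$ with $|\mathcal C|\ge e^{m/8}$ and $1$-Lipschitz functionals $\psi_x:\Lambda_{t+\delta}\to[0,H]$, $x\in\mathcal C$, such that:*

*(i) the sets $\{\psi_x>0\}$ are disjoint;*

*(ii) $P\big(\psi_x(X^{\gamma,u^x}_{t+\delta})=H\big)\ge4/5$ whenever $\gamma\in\Lambda_t$ and $\|\gamma-\bar\gamma\|_0\le r_0$.*

*Proof.* Choose a unit vector $e$ for which the numbers $s_k=|\sigma(\bar\gamma,u_k)^Te|$, $k=0,1$, differ. Divide each block into $R$ steps of length $h=\delta/(mR)$. Define the empirical volatility of block $i$ by
$$\omega_i(\gamma)=\Big(\frac1{Rh}\sum\langle e,\Delta\gamma\rangle^2\Big)^{1/2},$$
where the sum runs over the $R$ increments in that block. This is a seminorm, bounded by $2h^{-1/2}\|\gamma\|_0$.

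Take $\gamma$ as in (ii) and $X=X^{\gamma,u^x}$. In block $i$, each $\langle e,\Delta X\rangle$ differs from $e^T\sigma(\bar\gamma,u_{x_i})\Delta W$ by a variable with second moment at most $Ch(\delta+r_0^2)$. Therefore
$$E|\omega_i(X)-s_{x_i}|\le C(R^{-1/2}+\sqrt\delta+r_0).$$
Fix a Lipschitz function $\chi:[0,\infty)\to[0,1]$ with $\chi(s_0)=0$ and $\chi(s_1)=1$. Put
$$d_x=\frac1m\sum_{i=1}^m|\chi(\omega_i)-x_i|.$$
For a large fixed $R$ and small $r_0,\delta_0$, we have $Ed_x(X)\le1/80$. Thus $d_x(X)\le1/16$ with probability at least $4/5$.

Let $\mathcal C$ be a maximal set of words with mutual Hamming distances at least $m/4$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all words. Hence $|\mathcal C|\ge e^{m/8}$. For distinct $x,x'\in\mathcal C$ we have $d_x+d_{x'}\ge1/4$ everywhere.

Set $\psi_x=H\chi_1(d_x)$, where $\chi_1$ is smooth with values in $[0,1]$, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/8,\infty)$. Then (i) and (ii) hold. The Lipschitz constant of $\psi_x$ is at most $CHh^{-1/2}$, which is at most $1$ if $c_1$ is small. ∎

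*Proof of Theorem 4.1 (ii).* By continuity we may assume that $\bar\gamma\in\Lambda_t$ with $t<T$.

*Step 1: prescribing the value at time $t+\delta$.* For $\gamma\in\Lambda_{t+\delta}$, let $w(\gamma,r)$ be the value at $\gamma$ for the constant terminal functional $r$. It is Lipschitz in $\gamma$, uniformly in $r$ and $\delta$. By (3.2), $|w(\gamma,r)-r|\le KT$, and the difference quotients of $w$ in $r$ lie in $[e^{-KT},e^{KT}]$.

Let $\psi:\Lambda_{t+\delta}\to[0,1]$ be $1$-Lipschitz. The equation $w(\gamma,r(\gamma))=\psi(\gamma)$ has a unique solution $r(\cdot)$. The functional $g(\gamma_T)=r(\gamma_{t+\delta})$ belongs to $\mathcal G_{L_0}$, with $L_0$ independent of $\psi$ and $\delta$. By construction $v^g=\psi$ on $\Lambda_{t+\delta}$.

Let $g_0$ and $g_x$ correspond to $\psi=0$ and $\psi=\psi_x$. Then $g_x\ge g_0$, and the sets $\{g_x\ne g_0\}$ are disjoint.

*Step 2: the gain at time $t$.* We have $v^{g_x}\ge v^{g_0}$ everywhere. On the ball $B\subset\Lambda_t$ of radius $r_0$ about $\bar\gamma$, formulas (3.1) and (3.2) give
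$$v^{g_x}-v^{g_0}\ge\tfrac45c_1\sqrt{\delta/m}-2K\delta.$$
Take $\delta=\beta/m$ with a small fixed $\beta>0$. The right-hand side is then at least $c/m$.

*Step 3: the gain at time $0$.* We claim that $P(X^{\mathbf0,u}_t\in B)\ge c$ for all $u$. This is trivial if $t=0$, so assume (H2). Put $r=r_0/2$, and choose a $C^1$ path $\eta\in\Lambda_t$ within distance $r$ of $\bar\gamma$. Let $z=r^2-|X-\eta|^2$. Until $z$ first vanishes, Itô's formula shows that the drift of $z^2$ is at least
$$4K^{-1}|X-\eta|^2-Cz\ \ge\ 4K^{-1}r^2-C'z\ \ge\ -C''z^2.$$
So $e^{C''s}z(s)^2$, stopped at that time, is a submartingale. Since $z^2\le r^4=z(0)^2$ up to that time, $z$ stays positive on $[0,t]$ with probability at least $e^{-C''t}$. This proves the claim.

By the Cauchy–Schwarz inequality,
$$E[\mathcal E\mathbf 1_B(X_t)]\ge P(X_t\in B)^2/E\mathcal E^{-1}\ge c.$$
Now (3.1) and (3.2) give $S(g_x)-S(g_0)\ge c_2/m$ for a constant $c_2>0$. Take $m=\lfloor c_2/(3\varepsilon)\rfloor$ and apply Lemma 5.1. ∎

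*Proof of the lower bounds in Theorem 4.2 (i).* Let $a_*$ minimize $\Phi$, so that $S(0)=-T\Phi(a_*)$. Apply Lemma 5.2 with $t=0$, and put $g_0=0$ and $g_x=L\psi_x$. Using $u^x$ until $\delta$ and $a_*$ afterwards gives
$$S(g_x)-S(0)\ge\tfrac45LH-2K\delta.$$
With $\delta=\beta/m$, the randomized bound follows as before.

Now let $\mathcal Z$ be the set of paths that a deterministic algorithm evaluates on the input $0$. The algorithm cannot distinguish $0$ from $g=L\min(1,\operatorname{dist}(\cdot,\mathcal Z))$. Let $X=a_*^{1/2}W$ and $r=5\varepsilon/L$. An increment of $X$ over a time $Cr^2$ lies in a prescribed ball of radius $2r$ with probability at most $1/2$. By independence,
$$P(\|X-\gamma\|_0\le r)\le e^{-c/r^2}\qquad\text{for every }\gamma\in\Lambda_T.$$
If $|\mathcal Z|\le\frac12e^{c/r^2}$, then $S(g)-S(0)\ge Eg(X)\ge Lr/2>2\varepsilon$. The algorithm then fails on one of the two inputs. ∎

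*Proof of the lower bound in Theorem 4.2 (ii).* If $F$ is not differentiable at $M_0$, the maximum defining $F(M_0)$ is attained at two distinct matrices $u_0,u_1$. Use these in Lemma 5.2, with $t=0$.

Choose $\phi_1\in C_c^\infty(\mathbb R^n)$ equal to $\frac12\langle M_0y,y\rangle$ on the unit ball. Put $\phi(y)=r^2\phi_1(y/r)$, $\delta=\beta r^2$, and
$$g_0(\gamma)=\phi(\gamma(\delta))-\int_0^\delta F(D^2\phi(\gamma(s)))\,ds.$$
By Doob's inequality we can fix $\beta\le1$ so that, under any control, $X$ leaves the ball of radius $r$ before time $\delta$ with probability at most $1/5$. The Lipschitz constant of $g_0$ is at most $C(r+\delta/r)$, and $|g_0|\le Cr^2$. Fix $r$ so small that $g_0\in\mathcal G_{L/2}$ and $\delta\le\delta_0$. Set $g_x=g_0+\frac L2\psi_x$.

For every control $a$, Itô's formula gives
$$E\Big[g_0(X)-\int_0^\delta\Phi(a)\,ds\Big]=E\int_0^\delta\Big\{\tfrac12\mathrm{Tr}\big(aD^2\phi(X(s))\big)-\Phi(a)-F\big(D^2\phi(X(s))\big)\Big\}ds\le0.\tag{5.1}$$
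Hence $S(g_0)\le(T-\delta)F(0)$.

For $g_x$, use $u^x$ until time $\delta$ or the exit from the ball, whichever comes first. During this period the integrand in (5.1) vanishes. After an exit and until $\delta$, use a maximizer for $D^2\phi(X(s))$, updated at short time intervals. This makes (5.1) arbitrarily close to zero. After $\delta$, use $a_*$. Under this control $\psi_x=H$ with probability at least $3/5$, so
$$S(g_x)-S(g_0)\ge\tfrac3{10}Lc_1\sqrt{\delta/m}.$$
Here $\delta$ is fixed. Lemma 5.1 therefore applies with $m=\lfloor c\varepsilon^{-2}\rfloor$. ∎

**Remark 5.3.** (1) Smooth terminal data do not make the $G$-heat equation tractable. In Lemma 5.2, take $\chi(s)$ to be a smooth function of $s^2$ that is constant for large $s$. The $k$-th Fréchet derivative of $\chi_1(d_x)$ is then bounded by $C_kh^{-k/2}$. For $\Phi=0$, use the functionals $ch^{k/2}\chi_1(d_x)$ with $\delta$ fixed. Lemma 5.1 shows that $\exp(c\varepsilon^{-2/k})$ evaluations are needed even when the first $k$ derivatives of $g$ are bounded by $1$.

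(2) Differentiability of $F$ alone does not give the exponent $1$. Let $n=1$, $U=[1,3]$ and $\Phi(a)=|a-2|^q$ with $q>4$. Repeat Lemma 5.2 with $u_0=2$, $u_1=2+\beta$ and $\delta=T$. There is now no error from freezing the coefficients, and $\chi$ has Lipschitz constant $C/\beta$. We may thus take $R$ of order $\beta^{-2}$ and $H$ of order $\beta^2m^{-1/2}$. The running cost of $u^x$ is at most $T\beta^q$, so $m=\lfloor c\beta^{4-2q}\rfloor$ gives a gain of at least $\beta^q$. Together with Theorem 4.2 (iii) for $\theta=1/(q-1)$, this yields
$$c\varepsilon^{-(2-4/q)}\le\log N^{\rm ran}(\varepsilon)\le C\varepsilon^{-(2-2/q)}\log^4(1/\varepsilon).$$
We do not determine the exact exponent in this intermediate case.

## 6 Upper bounds

### 6.1 Smooth case

In this subsection we assume the hypotheses of Theorem 4.2 (iii). It suffices to obtain an error $C\varepsilon$. Let $J$ be the least integer with $h_J\log(1/\varepsilon)\le\varepsilon^2$, and put
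$$D_j=\sqrt{h_j\log(1/\varepsilon)},\qquad 0\le j\le J.$$
For small $\varepsilon$ we have $2^J\le\varepsilon^{-3}$ and $D_j\ge\varepsilon/2$.

Put $q=1+1/\theta$. There is $\mu>0$ such that
$$\Phi\Big(\frac{a+a'}2\Big)\le\frac{\Phi(a)+\Phi(a')}2-\mu|a-a'|^q,\qquad a,a'\in U.\tag{6.1}$$
To see this, note that $F(M+M')+F(M-M')\le2F(M)+C|M'|^{1+\theta}$. By the definition of $F$,
$$\Phi(a)+\Phi(a')\ge\tfrac12\mathrm{Tr}((a+a')M)-2F(M)+\tfrac12\mathrm{Tr}((a-a')M')-C|M'|^{1+\theta}.$$
Maximizing over $M$ and $M'$ gives (6.1), by convex duality.

#### 6.1.1 Step controls and a Gaussian coupling

Let $Z_1,Z_2,\dots$ be independent standard Gaussian vectors. Let $\Upsilon$ be an independent random element of a standard Borel space. A *step control* of mesh $\tau$ takes the value $a_i\in U$ on the $i$-th time step and produces the increment $\zeta_i=(\tau a_i)^{1/2}Z_i$. Here $a_i$ is a Borel function of $(\Upsilon,\zeta_1,\dots,\zeta_{i-1})$.

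Consider a Lipschitz payoff that depends only on the values of the path on a dyadic grid. Step controls with arbitrary dyadic meshes give the same supremum as the controls of Section 3. Indeed, freezing $\Upsilon$ gives a control adapted to $W$. Conversely, adapted step processes are dense in $L^2$, and the Brownian bridges between mesh points can serve as $\Upsilon$.

**Lemma 6.1.** *Consider a step control $a$ with trajectory $X$. Let $\tilde a_i\in U$ be Borel functions of $(\Upsilon,\zeta_1,\dots,\zeta_{i-1})$ such that*
$$\Big|\tau\sum_{l\le i}(\tilde a_l-a_l)\Big|\le\eta\qquad\text{for all }i.$$
*Then one can realize $(X,\tilde a)$, with its given law, together with a step control $a^*$ and its trajectory $X^*$, so that $a^*=\tilde a$ and*
$$E\max_{1\le l\le m}|X^*(t_l)-X(t_l)|\le C\sqrt{\eta\log(2m)}$$
*for any $m$ mesh points $t_1,\dots,t_m$.*

*Proof.* Put $B_i=2\eta I_n+\tau\sum_{l\le i}(\tilde a_l-a_l)$, so that $\eta I_n\le B_i\le3\eta I_n$. We construct $\zeta_i$ and auxiliary vectors $R_i$ so that $R_i$ has law $N(0,B_i)$ given $\mathcal H_i=\sigma(\Upsilon,\zeta_1,\dots,\zeta_i)$.

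Start with $R_0\sim N(0,B_0)$ independent of $\Upsilon$. At step $i$, the matrices $a_i,\tilde a_i,B_i$ are $\mathcal H_{i-1}$-measurable. Draw a new standard Gaussian vector $Z_i^*$, and put $\zeta_i^*=(\tau\tilde a_i)^{1/2}Z_i^*$. Given $\mathcal H_{i-1}$, the sum $R_{i-1}+\zeta_i^*$ has law $N(0,\tau a_i+B_i)$.

Using new randomness, draw $(\zeta_i,R_i)$ from the law $N(0,\tau a_i)\otimes N(0,B_i)$ conditioned on
$$\zeta_i+R_i=R_{i-1}+\zeta_i^*.$$
Given $\mathcal H_{i-1}$ alone, the pair $(\zeta_i,R_i)$ then has the product law. This completes the induction. It also shows that $(\Upsilon,\zeta_1,\zeta_2,\dots)$ has its original law.

The matrix $\tilde a_i$ is a function of $\zeta_1^*,\dots,\zeta^*_{i-1}$ and of randomness independent of all the $Z_l^*$. It therefore defines a step control with increments $\zeta_i^*$. At the $i$-th mesh point, $X^*-X=R_i-R_0$. The estimate follows from Gaussian tails and a union bound. ∎

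#### 6.1.2 Entropic approximations

Let $\Gamma_h=N(0,hI_n)$, and put
$$I(a)=\mathrm{KL}(N(0,a)\|\Gamma_1)=\tfrac12(\mathrm{Tr}\,a-n-\log\det a).$$
Choose $C_0>0$ such that
$$I(a)\le I(a')+\langle DI(a'),a-a'\rangle+C_0|a-a'|^2\qquad\text{on }U\times U.$$
Set $\kappa=\mu C_0^{-1}\varepsilon^{1-2/q}$. Decreasing $\mu$ if necessary, we assume $\kappa T\le1$. Considering the cases $x^q\ge\varepsilon$ and $x^q<\varepsilon$, we find
$$\kappa C_0x^2\le\mu(x^q+\varepsilon),\qquad x\ge0.\tag{6.2}$$

A *block control* $\mathbf a$ of level $j\le J$ is a step control on $[0,h_j]$ of mesh $h_J$. Let $\xi$ be its total increment. If $j<J$, let $\xi',\xi''$ be its increments on the two halves of the block. For $s\in[0,1]$ define
$$\mathcal K_j^s(\mathbf a)=E\int_0^{h_j}(\Phi-\kappa I)(a(t))\,dt+\kappa(1-s)h_j\,\mathrm{KL}(\xi\|\Gamma_{h_j})+\kappa s\,h_{j+1}\,\mathrm{KL}\big((\xi',\xi'')\|\Gamma_{h_{j+1}}^{\otimes2}\big).$$
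For bounded Borel $\phi:\mathbb R^n\to\mathbb R$, put
$$\mathcal T_j^s\phi=\sup_{\mathbf a}\{E\phi(\xi)-\mathcal K_j^s(\mathbf a)\}.$$
For $j=J$ only $s=0$ is used. The map $(s,\phi)\mapsto\mathcal T_j^s\phi$ is convex, being a supremum of affine maps.

We record three properties of the cost. First, for a constant control $a$,
$$\mathcal K_j^s(a)=h_j\Phi(a).\tag{6.3}$$

Second, both entropies are at most $C2^J$. Indeed, given $\Upsilon$, the chain rule bounds the relative entropy of all the steps together by $2^J\max_UI$. Averaging over $\Upsilon$ and summing increments cannot increase it. Hence
$$|\mathcal K_j^s-\mathcal K_j^{s'}|\le Ch_j2^J|s-s'|.\tag{6.4}$$

Third, for every fixed $a'\in U$,
$$\mathcal K_j^s(\mathbf a)\ge E\int_0^{h_j}\big\{\Phi(a(t))-\kappa C_0|a(t)-a'|^2\big\}dt.\tag{6.5}$$
To prove this, write $h=h_j$. Since $E\xi\xi^T=E\int_0^ha\,dt$,
$$h\,\mathrm{KL}(\xi\|\Gamma_h)\ge h\,E\log\frac{dN(0,ha')}{d\Gamma_h}(\xi)=E\int_0^h\big\{I(a')+\langle DI(a'),a(t)-a'\rangle\big\}dt.$$
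Comparison with $N(0,ha'/2)^{\otimes2}$ gives the same lower bound for $\frac h2\mathrm{KL}((\xi',\xi'')\|\Gamma_{h/2}^{\otimes2})$. Now use the definition of $C_0$.

A *payoff of level $j$* is a function $G$ of $m=2^j$ increments $x_1,\dots,x_m\in\mathbb R^n$. It is required to be bounded by $L$ and $L$-Lipschitz for the norm $\max_i|x_1+\dots+x_i|$. On words $w=(x_1,\dots,x_i)$ of length $|w|=i\le m$, define $V=V_j^s[G]$ by
$$V(w)=G(w)\quad\text{if }|w|=m,\qquad V(w)=\mathcal T_j^s[V(w,\cdot)]\quad\text{if }|w|<m.$$
By induction, $V$ is bounded and $L$-Lipschitz in each increment. The corresponding value without entropy is
$$\bar V(w)=\sup E\Big[G(w,\xi_{i+1},\dots,\xi_m)-\int_{ih_j}^T\Phi(a(t))\,dt\Big].$$
This supremum runs over step controls with any dyadic mesh at most $h_J$, and the $\xi_l$ are their increments on the blocks of length $h_j$.

**Lemma 6.2.** *(i) For $j<J$ and bounded Lipschitz $\phi$,*
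$$\mathcal T_j^1\phi=\mathcal T_{j+1}^0\big[x\mapsto\mathcal T_{j+1}^0[\phi(x+\cdot)]\big].$$

*(ii) For every payoff $G$ of level $j$, every $s$ and every word $w$,*
$$|V_j^s[G](w)-\bar V(w)|\le CD_j.$$

*Proof.* (i) Given $\xi'=x$, the second half of a block control is a block control of level $j+1$, with the rest of the first half serving as randomization. The chain rule splits $\mathcal K_j^1$ into the cost $\mathcal K^0_{j+1}$ of the first half and the expected conditional cost of the second. This proves "$\le$".

For the converse, choose a nearly optimal second half that depends on $x$ through a countable partition into small cells. This is possible because $\phi$ is Lipschitz. Concatenate it with a nearly optimal first half.

(ii) Write $h=h_j$ and $V=V_j^s[G]$. Given a step control $a$ on $[ih,T]$, define $a'$ on each block as the time average of $a$ over the preceding block. On the first block, let $a'$ be a fixed element of $U$. By telescoping and Jensen's inequality, pathwise,
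$$\sup_t\Big|\int_{ih}^t(a'-a)\,dr\Big|\le Ch,\qquad\int_{ih}^T\Phi(a')\,dt\le\int_{ih}^T\Phi(a)\,dt+Ch.\tag{6.6}$$

For the lower bound, take any $a$ and apply Lemma 6.1 with $\tilde a=a'$. We obtain a control that is constant on blocks. Its expected reward is at least that of $a$ minus $CD_j$. By (6.3), $V$ minus the accumulated running cost is a supermartingale at the block ends under this control. Thus $V(w)\ge\bar V(w)-CD_j$.

For the upper bound, concatenate nearly optimal block controls for the recursion defining $V$. Select them through countable partitions, as in (i), and use independent randomization on each block. Conditionally on the entire past at the start of a block, the selected block control has its prescribed law and $a'$ is a known constant. Applying (6.5) on each block, we obtain a step control $a$ with
$$V(w)\le E\Big[G-\int\Phi(a)\,dt+\kappa C_0\int|a-a'|^2dt\Big]+\varepsilon.$$
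Put $\tilde a=(a+a')/2$. By (6.1) and (6.6),
$$\int\Phi(\tilde a)\,dt\le\int\Phi(a)\,dt-\mu\int|a-a'|^qdt+Ch.$$
Together with (6.2), this gives
$$V(w)\le E\Big[G-\int\Phi(\tilde a)\,dt\Big]+C(h+\varepsilon).$$
Here $G$ is still evaluated along the trajectory of $a$. By (6.6), Lemma 6.1 applies with $\eta=Ch$. It replaces this trajectory by one controlled by $\tilde a$, at a loss of $CD_j$. Hence $V(w)\le\bar V(w)+CD_j$. ∎

We next pass to finitely many increments. Put $\rho=1/\lceil\varepsilon^{-14}\rceil$ and
$$\mathbb L_j=\rho\mathbb Z^n\cap[-2^{J-j}/\rho,\,2^{J-j}/\rho]^n.$$
Then $|\mathbb L_j|\le\varepsilon^{-C}$ and $\mathbb L_{j+1}+\mathbb L_{j+1}\subset\mathbb L_j$. Let $\pi_j$ round to a nearest point of $\mathbb L_j$. Define $\hat{\mathcal T}_j^s\phi=\mathcal T_j^s(\phi\circ\pi_j)$ for $\phi\in\mathbb R^{\mathbb L_j}$. Let $\hat V_j^s[G]$ solve the recursion for this operator on words with letters in $\mathbb L_j$.

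**Lemma 6.3.** *The operator $\hat{\mathcal T}_j^s$ is $\lambda$-soft for every $0<\lambda\le\kappa h_j/2$. For small $\varepsilon$,*
$$|\hat V_j^s[G]-V_j^s[G]|\le\varepsilon^{10}$$
*on words with letters in $\mathbb L_j$.*

*Proof.* Let $p_{\mathbf a}$ be the law of $\pi_j(\xi)$, and let $p_0=(\pi_j)_\#\Gamma_{h_j}$. Block controls can be mixed by enlarging $\Upsilon$, and the integral in $\mathcal K_j^s$ is affine under mixing. The two entropies have total weight at least $\kappa h_j/2$. Apply (2.3) to each of them, using the maps $\pi_j$ and $(x',x'')\mapsto\pi_j(x'+x'')$. It follows that
$$\mathcal K_j^s(\mathbf a)-\lambda\,\mathrm{KL}(p_{\mathbf a}\|p_0)$$
is convex under mixing. Its infimum over $\{\mathbf a:p_{\mathbf a}=p\}$ is therefore a convex function of $p$, bounded below. Lemma 2.2 gives softness.

Next, $|\xi-\pi_j(\xi)|\le\rho(\sqrt n+|\xi|^2)$. Since $V_j^s[G]$ is Lipschitz, each step of the recursion adds an error of at most $C\rho$. There are at most $\varepsilon^{-3}$ steps. ∎

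#### 6.1.3 Newton's method and continuation

In what follows, "polynomially many" means at most $\varepsilon^{-C}$. An *array* is a real function on the words of length at most $m$ over a finite alphabet $\mathbb L$. Distances between arrays are measured in the maximum norm.

The algorithm defines a sequence of random arrays, one in each *round*. Every entry has its own independent seed. It is computed from that seed, polynomially many entries of earlier arrays, and polynomially many values of $g$. Only the entries needed for the final output are actually evaluated. By induction,
$$\text{an entry of round }k\text{ costs at most }\varepsilon^{-Ck}\text{ evaluations of }g.\tag{6.7}$$
Each sampling round will meet its accuracy requirement with conditional probability at least $1-\varepsilon^3$, provided that the earlier rounds have met theirs. The conclusions of the next two lemmas hold on the event that all rounds do so.

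Assume that $m\le\varepsilon^{-3}$, $|\mathbb L|\le\varepsilon^{-C}$ and $\varepsilon^4\le\lambda\le1$. Let $\mathcal T$ be $\lambda$-soft. Let $G$ be a function on $\mathbb L^m$, each value of which can be computed from polynomially many values of $g$. The solution $V$ is defined by $V=G$ on $\mathbb L^m$ and $V(w)=\mathcal T[V(w,\cdot)]$ on shorter words. A *subsolution* is an array that satisfies these relations with "$\le$".

**Lemma 6.4.** *Suppose that an available array is within $\varepsilon^8$ of a subsolution $Q_0$ with $V-Q_0\le\lambda/8$. Then $C\log(1/\varepsilon)$ further rounds give an array within $\varepsilon^{10}$ of $V$.*

*Proof.* For an array $Q$, define the residual
$$r(w)=\mathcal T[Q(w,\cdot)]-Q(w)\quad\text{if }|w|<m,\qquad r(w)=G(w)-Q(w)\quad\text{if }|w|=m.$$
Starting from $w$, append random letters until length $m$ is reached. At a word $w'$, use the distribution $p(Q(w',\cdot))$ from (2.4). Write $E_w$ for the resulting expectation. Let $R$ be the sum of $r$ over all visited words, including the first and the last. The Newton iterate is
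$$\mathcal NQ(w)=Q(w)+E_wR.$$

Backward induction with (2.4) gives
$$E_wR\le V(w)-Q(w)\le\lambda\log E_we^{R/\lambda}.\tag{6.8}$$
Moreover, $\mathcal NQ$ is a subsolution. It equals $G$ on $\mathbb L^m$, and on shorter words
$$\mathcal NQ(w)=\mathcal T[Q(w,\cdot)]+\big\langle p(Q(w,\cdot)),(\mathcal NQ-Q)(w,\cdot)\big\rangle\le\mathcal T[\mathcal NQ(w,\cdot)].$$

Suppose now that $Q$ is within $\eta$ of a subsolution $Q_0$ with $V-Q_0\le\Delta$. Then $r\ge-2\eta$, so $|r|\le r+4\eta$. By (6.8), for every starting word $w$,
$$E_w\sum|r|\le\Delta+\eta+4(m+1)\eta\le\Delta+9m\eta=:\Delta_1.$$
Expand the $k$-th power of the sum over nondecreasing $k$-tuples of times, and condition successively. This is Khas'minskii's argument, and it gives
$$E_w\Big(\sum|r|\Big)^k\le k!\,\Delta_1^k.$$
If $\Delta_1\le\lambda/4$, then (6.8) and $\log y\le y-1$ imply
$$0\le V-\mathcal NQ\le\lambda\sum_{k\ge2}(\Delta_1/\lambda)^k\le2\Delta_1^2/\lambda\le\Delta_1/2.\tag{6.9}$$

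In this situation $|r|\le\Delta_1$ everywhere, so $|R|\le m$. In one round, we estimate each entry of $\mathcal NQ$ by averaging independent samples of $R$. One sample uses polynomially many entries of $Q$ and one value of $G$. There are at most $(|\mathbb L|+1)^m$ entries, and the logarithm of this number is polynomial. By Hoeffding's inequality, polynomially many samples per entry make all the errors at most $\varepsilon^{14}$, with probability at least $1-\varepsilon^3$.

Initially $\Delta_1\le\lambda/8+9m\varepsilon^8\le\lambda/4$ for small $\varepsilon$. After one round we are within $\varepsilon^{14}$ of a subsolution with $\Delta\le\lambda/8$. By (6.9), each later round replaces $\Delta$ by at most $(\Delta+9m\varepsilon^{14})/2$. After $C\log(1/\varepsilon)$ rounds the array is within $11m\varepsilon^{14}\le\varepsilon^{10}$ of $V$. ∎

**Lemma 6.5.** *Let $(\mathcal T^s,G^s)$, $s\in[0,1]$, be problems of the above kind with the same $\lambda$, and let $V^s$ be their solutions. Assume that $(s,\phi)\mapsto\mathcal T^s\phi$ is convex, that $G^s$ is affine in $s$, and that*
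$$\|V^s-V^{s'}\|\le\min(D,\varepsilon^{-4}|s-s'|).$$
*From an array within $\varepsilon^9$ of $V^0$, one obtains an array within $2\varepsilon^{10}$ of $V^1$ in at most*
$$C(1+D/\lambda)\log^2(1/\varepsilon)$$
*rounds.*

*Proof.* By monotonicity and joint convexity, $s\mapsto V^s(w)$ is convex for every $w$. Its oscillation is at most $D$. Hence its derivative is bounded in absolute value by $D/(s(1-s))$ almost everywhere. Put
$$\vartheta=\frac{\lambda}{24(D+\lambda)},\qquad s_k=\frac1{1+e^{-k\vartheta}},\qquad |k|\le k_0:=1+\lceil14\vartheta^{-1}\log(1/\varepsilon)\rceil.$$
Then
$$\|V^{s_{k+1}}-V^{s_k}\|\le D\vartheta\le\frac\lambda{24},\qquad \beta_k:=\frac{s_{k+1}-s_k}{s_k-s_{k-1}}\le e^\vartheta\le2.$$
The first two points $s_k$ are at most $\varepsilon^{14}$. The given array is therefore within $2\varepsilon^9$ of both corresponding solutions.

Suppose that arrays within $2\varepsilon^9$ of $V^{s_{k-1}}$ and $V^{s_k}$ are available. Consider the extrapolation
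$$Q_0=(1+\beta_k)V^{s_k}-\beta_kV^{s_{k-1}}.$$
It equals $G^{s_{k+1}}$ on $\mathbb L^m$. The pair $(s_k,V^{s_k})$ is a convex combination of $(s_{k+1},Q_0)$ and $(s_{k-1},V^{s_{k-1}})$. Thus, for $|w|<m$,
$$(1+\beta_k)V^{s_k}(w)\le\mathcal T^{s_{k+1}}[Q_0(w,\cdot)]+\beta_kV^{s_{k-1}}(w).$$
So $Q_0$ is a subsolution for the parameter $s_{k+1}$. Also $V^{s_{k+1}}-Q_0\le3\lambda/24=\lambda/8$.

Extrapolating the two available arrays gives an array within $10\varepsilon^9\le\varepsilon^8$ of $Q_0$. Lemma 6.4 now yields an array within $\varepsilon^{10}$ of $V^{s_{k+1}}$. Continue until $s_{k_0}\ge1-\varepsilon^{14}$. There are fewer than $2k_0$ such steps. ∎

#### 6.1.4 Proof of Theorem 4.2 (iii)

*Step 1: the payoffs.* Regard $g\circ\Pi_j$ as a function of the increments of level $j$. A payoff of level $j$ is also one of level $j+1$, by summing increments in pairs. Put $G_0=g\circ\Pi_0$, and for a constant $C_1$ define
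$$G_{j+1}=\operatorname{median}\{G_j-C_1D_j,\ g\circ\Pi_{j+1},\ G_j+C_1D_j\}.$$
Medians preserve Lipschitz bounds, and $G_{j+1}$ lies between $G_j$ and $g\circ\Pi_{j+1}$. So each $G_j$ is a payoff of level $j$. It can be evaluated from $j+1$ values of $g$, and $|G_{j+1}-G_j|\le C_1D_j$ everywhere.

Suppose that, for every $j<J$, all level-$(j+1)$ increments of $X$ have norm at most $C_1D_j/L$. Then $G_J=g(\Pi_JX)$ by induction. By (2.1), this event has probability at least $1-\varepsilon$ under every control, if $C_1$ is large. Estimate (2.1) also gives
$$E\|X-\Pi_JX\|_0\le C\sqrt{h_J(J+1)}\le C\varepsilon.$$
Thus $E|g(X)-G_J|\le C\varepsilon$ for all controls. Lemmas 6.2 (ii) and 6.3 imply
$$|S(g)-\hat V_J^0[G_J](\emptyset)|\le C\varepsilon.\tag{6.10}$$

*Step 2: passage to the next level.* The problem of level $0$ has one time step, so $\hat V_0^0[G_0]$ is computed exactly in one round. Suppose that $j<J$ and that an array within $\varepsilon^9$ of $\hat V_j^0[G_j]$ is available. Take $\lambda=\kappa h_j/4$, which lies in $[\varepsilon^4,1]$ for small $\varepsilon$. By Lemma 6.3, the operators of levels $j$ and $j+1$ are $\lambda$-soft.

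First apply Lemma 6.5 to the family $(\hat{\mathcal T}_j^s,G_j)$. Lemmas 6.2 (ii) and 6.3 give $D=CD_j$. By (6.4), the solutions are Lipschitz in $s$ with constant $C2^J\le\varepsilon^{-4}$. We obtain an array within $2\varepsilon^{10}$ of $\hat V_j^1[G_j]$.

By Lemma 6.2 (i), the value of $V_{j+1}^0[G_j]$ at a word of even length equals the value of $V_j^1[G_j]$ at the word of its pair sums. Pair sums of letters from $\mathbb L_{j+1}$ belong to $\mathbb L_j$. By Lemma 6.3, our array therefore gives $\hat V_{j+1}^0[G_j]$ within $4\varepsilon^{10}$ on words of even length. One application of $\hat{\mathcal T}_{j+1}^0$ gives the same accuracy on words of odd length. This takes one round.

Now apply Lemma 6.5 to the family
$$\big(\hat{\mathcal T}_{j+1}^0,\ (1-s)G_j+sG_{j+1}\big).$$
Its solutions satisfy $\|V^s-V^{s'}\|\le C_1D_j|s-s'|$. We obtain an array within $2\varepsilon^{10}\le\varepsilon^9$ of $\hat V_{j+1}^0[G_{j+1}]$, which completes the induction.

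*Step 3: the cost.* The total number of rounds is at most
$$C\log^2(1/\varepsilon)\sum_{j<J}\Big(1+\frac{D_j}{\kappa h_j}\Big)\le\frac{C\log^3(1/\varepsilon)}{\kappa\varepsilon}\le C\varepsilon^{-2/(1+\theta)}\log^3(1/\varepsilon).$$
This is less than $\varepsilon^{-2}$ for small $\varepsilon$. Hence all rounds succeed with probability at least $1-\varepsilon$.

The output is the entry of the last array at the empty word. By (6.10), its error on this event is at most $C\varepsilon$. By (6.7), the logarithm of its cost is at most $C\varepsilon^{-2/(1+\theta)}\log^4(1/\varepsilon)$. The lower bound in (iii) was proved in part (i). ∎

### 6.2 General case

*Proof of Theorem 4.1 (i).* Evaluate $g$ on the set $\mathcal Z$ of Proposition 7.1 below. Define
$$\tilde g(\gamma)=\min\Big\{L,\ \min_{\eta\in\mathcal Z}\big(g(\eta)+L\|\gamma-\eta\|_0\big)\Big\}.$$
Then $\tilde g\in\mathcal G_L$ and
$$|g-\tilde g|\le2L\min(1,\operatorname{dist}(\cdot,\mathcal Z)).$$
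The algorithm returns $S(\tilde g)$. By (3.2), the Cauchy–Schwarz inequality and Proposition 7.1, its error is at most $C2^{-J/2}$. Choosing $2^J$ of order $\varepsilon^{-2}$ proves the assertion. It also gives the remaining upper bounds in Theorem 4.2 (i) and (ii). ∎

## 7 Appendix

Covering the Hölder balls of [22] would give every exponent greater than $2$ in Theorem 4.1 (i). The following estimate reaches the endpoint. For the law of a single diffusion, the same order is known from quantization theory; see [4] and its references. Here one set must serve for all controls.

**Proposition 7.1.** *For every integer $J\ge0$ there is a finite set $\mathcal Z\subset\Lambda_T$ with $\log|\mathcal Z|\le C2^J$ and*
$$E\big[\min(1,\operatorname{dist}(X,\mathcal Z))^2\big]\le C2^{-J}$$
*for every Itô process $X$ that starts at zero and has coefficients bounded by $K$.*

*Proof.* Expand each coordinate of a path in the Faber–Schauder system, with tents of height one. Include the linear function in level $0$. Level $j$ then has at most $2n2^j$ scalar coefficients $c_{jk}(\gamma)$. Changing every coefficient of level $j$ by at most $\eta_j$ changes the path by at most $C\sum_j\eta_j$. The Burkholder–Davis–Gundy inequality gives $\|c_{jk}(X)\|_{L^{16}}\le C2^{-j/2}$.

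Put $\eta_j=2^{-J/2-|j-J|/4}$, $w_j=1+(j-J)^+$, and
$$\Theta(\gamma)=\sum_{j\le J}\sum_k\frac{|c_{jk}(\gamma)|}{\eta_j}+\sum_{j>J}w_j\sum_k\Big(\frac{|c_{jk}(\gamma)|}{\eta_j}\Big)^8.$$
By Minkowski's inequality,
$$\|\Theta(X)\|_{L^2}\le C\sum_{j\le J}2^j2^{3(J-j)/4}+C\sum_{j>J}w_j2^j2^{-2(j-J)}\le C2^J.\tag{7.1}$$

Let $\mathcal Z_0$ consist of the paths with coefficients $\eta_jz_{jk}$, where the $z_{jk}$ are integers and $\sum_{j,k}w_j|z_{jk}|\le2^J$. Then
$$|\mathcal Z_0|\le e^{2^J}\prod_{j,k}\sum_{z\in\mathbb Z}e^{-w_j|z|}\le\exp\Big(2^J+C\sum_j2^je^{-w_j}\Big)\le e^{C2^J}.$$
Set $\mathcal Z=\bigcup_{\nu=1}^{2^J}\nu\mathcal Z_0$.

If $\Theta(\gamma)<\infty$, put $\nu=1+\lfloor2^{-J}\Theta(\gamma)\rfloor$. Then $\Theta(\gamma/\nu)\le2^J$. Round each $c_{jk}(\gamma/\nu)/\eta_j$ toward zero to an integer. Since $\lfloor y\rfloor\le\min(y,y^8)$ for $y\ge0$, the resulting path lies in $\mathcal Z_0$. It is within $C2^{-J/2}$ of $\gamma/\nu$. Therefore
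$$\min(1,\operatorname{dist}(\gamma,\mathcal Z))\le C\nu2^{-J/2},$$
the case $\nu>2^J$ being trivial. Estimate (7.1) completes the proof. ∎
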